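\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ax}{Axiom}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tp}{\operatorname{top}}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\begin{document}

\title{On the Worst-Case Solution Cost of Backtracking\\ in Real-time Heuristic Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time search agents with backtracking use a learning quota $T$ to decide when to retreat. Bulitko and Bulitko (2009) defined a broad class of such agents, called $\theta$-admissible. They stated without proof that solution cost in this class is at most exponential in $T$, at an unspecified rate, and linear in the optimal cost $D$. In this paper we determine the worst case. Suppose that the graph is undirected, that edge costs and heuristic weights are at least one, and that $D\ge3$ is an integer. If the start state loses its exemption from the quota while the agent's stack has more than one entry, we obtain a closed-form bound that grows as $(1+\theta)^{\lfloor T/2\rfloor}$. For integer $\theta$ and $T$, a simple algorithm with a lookahead of one attains it exactly. In the full class, with $T\ge2$, the worst case is $(D^2/8+O(D))2^{\lfloor T/2\rfloor}$ for $\theta=1$, which corrects the earlier statement. For fixed $\theta>1$ it is exponential in $D$ as well, and we find it up to a constant factor. The bounds extend to directed graphs of bounded asymmetry. We also show that SLA*T with an admissible heuristic has solution cost at most $D+T$ even if cycles are never pruned.

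\smallskip\noindent{\bf Keywords:} real-time heuristic search, backtracking, solution cost.
\end{abstract}

\section{Introduction}

This paper concerns the quality of the paths found by \emph{real-time heuristic search} (Korf, 1990). A real-time agent inspects a small neighborhood of its current state, revises its estimates of the distance to a goal, and moves. A typical application is a character in a video game, which has to start walking long before a complete route could be computed. The price of acting early is a longer path.

Backtracking is a way to control this price. The SLA* algorithm of Shue and Zamani (1993) retracts its last move whenever it learns something. SLA*T (Shue, Li, \& Zamani, 2001) and LRTS (Bulitko \& Lee, 2006) tolerate a total amount $T$ of learning without retracting. Bulitko and Bulitko (2009) placed these algorithms in one axiomatic framework. Their main theorem states that, for some positive integer $\Delta$, every $\theta$-admissible search has solution cost at most
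\begin{equation}\label{eq:old}
\Bigl(2\theta D+\frac{\Delta\varepsilon}{\ln 2}\Bigr)2^{T/(\Delta\varepsilon)} .
\end{equation}
Here $D$ is the optimal cost and $\varepsilon$ is the granularity of the edge costs. They also state that some $1$-admissible search has cost $9\cdot2^{m+1}-5$ when $T=12m$. Their paper gives no proofs and no value of $\Delta$.

Our contribution is a set of matching upper and lower bounds in that framework. We choose units in which edge costs and heuristic weights are at least one. For undirected graphs and integer $D\ge3$, with $k=\lfloor T/2\rfloor$, the results are as follows.

First, the framework never counts learning in the start state against the quota. We call a run \emph{start-neutral} if it needs this exemption only while its stack consists of the start state alone. Such runs have solution cost at most
\[
(1+\theta)^k(\theta D+T-2k)+(\theta D-\theta-1)\frac{(1+\theta)^k-1}{\theta}.
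\]
For all integers $\theta\ge1$ and $T\ge0$, a variant of SLA*T attains this value exactly in a gridworld with four rows. Thus the base of the exponential depends on $\theta$.

Second, for arbitrary runs with $T\ge2$ the worst-case cost is
\[
\Bigl(\frac{D^2}{8}+O(D)\Bigr)2^k\quad\text{for }\theta=1,
\qquad
\Theta\Bigl(D\Bigl(\frac{1+\theta}{2}\Bigr)^{\theta D/2}(1+\theta)^k\Bigr)\quad\text{for fixed }\theta>1 .
\]
We show in particular that \eqref{eq:old} fails, for every $\Delta$, unless a further hypothesis is added.

Third, we identify the kind of update that causes exponential growth. Runs that avoid it have cost at most $\theta D+T$, on directed graphs as well. These include the runs of SLA*T without cycle pruning.

Section~\ref{sec:informal} reviews backtracking informally. Sections~\ref{sec:notation} and~\ref{sec:framework} fix the notation and the framework. Section~\ref{sec:analysis} proves the bounds, with one construction deferred to the appendix. We close with related work and open questions.

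\section{Backtracking with a Learning Quota}\label{sec:informal}

In its current state $c$, LRTA* (Korf, 1990) computes the minimum $f$ of $\dist(c,s)+h(s)$ over the successors $s$ of $c$. It raises $h(c)$ to $f$ if $f$ is larger, and moves to a minimizing successor. SLA*T does the same and records its path on a stack, as long as the increases add up to at most $T$. Any increase that it does not charge to the quota is followed by a \emph{backward move}, which pops the stack. If only the start state is on the stack, the agent stays where it is.

Learning on a backward move is free because the state concerned leaves the path. However, that state may have a second copy lower in the stack. The agent can walk around a short cycle, raise the value of the repeated state, and retreat to its first copy. It has then paid only for the cycle, and the raised value lets it walk a long way without further learning. The farther it gets from the goal, the larger the next raise can be.

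Figure~\ref{fig:alg} shows an algorithm that behaves in this way, which we call P-SLA*T. It adds to SLA*T the \emph{pathmax} rule in line 4 (M\'er\H{o}, 1984; Felner et al., 2011), in the weighted form found in the appendix of Bulitko and Bulitko (2009). It spends its quota only on small updates, and it takes the first acceptable successor in a fixed order.

\begin{figure}[ht]
\hrule\smallskip
\textbf{P-SLA*T}$(\theta,T)$\par\smallskip
\begin{tabular}{rl}
1 & $h\leftarrow h_{\rm init}$; \ $\sigma\leftarrow[s_0]$; \ $u\leftarrow0$\\
2 & {\bf while} $c=\tp(\sigma)$ is not a goal {\bf do}\\
3 & \quad $f\leftarrow\min\{\dist(c,s)+h(s): (c,s)\in E\}$\\
4 & \quad $f'\leftarrow\max\{h(s)-\theta\dist(s,c): (c,s)\in E\}$\\
5 & \quad $\delta\leftarrow\max\{h(c),f,f'\}-h(c)$; \ $h(c)\leftarrow h(c)+\delta$\\
6 & \quad {\bf if} $\delta\le\min\{2,T-u\}$\\
7 & \qquad $u\leftarrow u+\delta$; push the first successor $s$ with $\dist(c,s)+h(s)\le h(c)$\\
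8 & \quad {\bf else} pop $\sigma$, unless it has only one entry\\
9 & {\bf end while}
\end{tabular}
\smallskip\hrule
\caption{A variant of SLA*T with pathmax.}\label{fig:alg}
\end{figure}

\section{Definitions and Notation}\label{sec:notation}

\begin{df}
A \emph{search problem} consists of a directed weighted graph $(S,E)$ with finite out-degrees and no self-loops, a start state $s_0$, a goal set $S_g$ reachable from every state, and an initial heuristic $h_{\rm init}\ge0$. The set $S$ may be infinite. Edge costs are positive. Edge costs and initial values are integer multiples of some $\varepsilon>0$, which may depend on the problem. We choose the unit of cost so that every edge costs at least $1$.
\end{df}

We write $\dist$ for shortest-path distance, $h^*(s)=\dist(s,S_g)$ and $D=h^*(s_0)$.

\begin{df}
For $\rho\ge1$, a problem is \emph{$\rho$-reversible} if $\dist(s',s)\le\rho\dist(s,s')$ for all states $s,s'$.
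\end{df}

Undirected problems are $1$-reversible. We will see that cost cannot be bounded independently of $\rho$.

Given an \emph{admissibility weight} $\theta\ge1$ and a finite \emph{learning quota} $T\ge0$, we use the following abbreviations throughout:
\[
A=\theta D,\qquad k=\lfloor T/2\rfloor,\qquad \lambda=1+\rho\theta,\qquad \mu=\frac{1+\rho\theta}{1+\rho}.
\]
Note that $\lambda\ge2$ and $1\le\mu<\lambda$, and that $\mu=1$ exactly when $\theta=1$.

\section{The Framework of $\theta$-admissible Search}\label{sec:framework}

We restate the framework of Bulitko and Bulitko (2009) and then check that it contains the algorithms of Section~\ref{sec:informal} that use a quota.

\subsection{Runs}

\begin{df}
A \emph{run} is a sequence of stacks $\sigma_t$ and heuristics $h_t$. It begins with $\sigma_0=[s_0]$ and $h_0=h_{\rm init}$ and ends when a goal is on top. Step $t$ leads from time $t$ to time $t+1$. With $c=\tp(\sigma_t)$, the step either pushes a state $s\ne c$ (a \emph{forward move} from $c$), pops a stack of at least two entries (a \emph{backward move} from $c$), or leaves the stack unchanged. If the final stack is $[x_0,\dots,x_m]$, the \emph{solution cost} is $\sum_{i=1}^m\dist(x_{i-1},x_i)$.
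\end{df}

We distinguish \emph{entries} of the stack from states, since several entries may hold the same state.

\subsection{Conditions}

\begin{ax}\label{ax}
A run is \emph{$\theta$-admissible} with quota $T$ if at every step
\begin{gather}
h_t\le h_{t+1}\le\theta h^*,\label{eq:adm}\\
h_{t+1}(c)\ge\gamma_t\dist(c,s)+h_{t+1}(s)\quad\text{on a forward move from $c$ to $s$},\label{eq:fwd}\\
h_{t+1}(c)>h_t(c)\quad\text{on a backward move from $c$},\\
u_{t+1}:=u_t+\sum_{s\in\sigma_{t+1}\setminus\nabla_t}\bigl(h_{t+1}(s)-h_t(s)\bigr)\le T.\label{eq:quota}
\end{gather}
Here $u_0=0$, and $\gamma_t\in[1,\theta]$ is the \emph{heuristic weight}. The exclusion set $\nabla_t$ is $\{s_0,\tp(\sigma_t)\}$ on a backward move and $\{s_0\}$ otherwise. The pushed state and all updated states must lie in a \emph{local search space} that meets every shortest path from the current state to a goal.
\end{ax}

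Our upper bounds do not use the local search space. In our lower bounds it consists of the current state and its successors, $\gamma_t=1$, and only the current state is updated. The sum in \eqref{eq:quota} may be taken over states or over entries, and our results hold either way.

The original formula prints $\nabla_{t+1}$ in the sum. We follow its accompanying explanation, which uses $\nabla_t$. We have also made explicit that a forward move changes the state. Finally, the original allows any positive weights. If they are at least $\gamma>0$, dividing $h$, $\gamma_t$, $\theta$ and $T$ by $\gamma$ gives the conditions above, so our upper bounds apply with $\theta/\gamma$ and $T/\gamma$.

\begin{df}
Define $\hat u_t$ like $u_t$, but with the exclusion set $\{\tp(\sigma_t)\}$ if step $t$ is a backward move or $|\sigma_t|=1$, and with the empty exclusion set otherwise. A $\theta$-admissible run is \emph{start-neutral} if $\hat u_t\le T$ for all $t$.
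\end{df}

\subsection{Examples}

\begin{example}[P-SLA*T]\label{ex:p}
Suppose that $h\le\theta h^*$. If $s$ follows $c$ on a shortest path to $S_g$, then $f\le\dist(c,s)+\theta h^*(s)\le\theta h^*(c)$. The inequality $h^*(s)\le\dist(s,c)+h^*(c)$, valid for all $s$, gives $f'\le\theta h^*(c)$. Hence \eqref{eq:adm} is preserved. The successor in line 7 exists because $h(c)\ge f$, and line 8 is reached only if $\delta>0$. Every update made on a forward move is counted in line 7. So all runs from a $\theta$-admissible initial heuristic are $\theta$-admissible and start-neutral.
\end{example}

\begin{example}[SLA*T]
By the same argument, the runs of SLA*T with $h_{\rm init}\le h^*$ are $1$-admissible and start-neutral.
\end{example}

\section{Theoretical Analysis}\label{sec:analysis}

We begin by measuring the learning needed to put a state on the stack twice.

\begin{lemma}[First repetition]\label{lem:rep}
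In a $\theta$-admissible run, fix an entry that appears at time $\alpha$. Suppose that, before this entry is popped, the part of the stack from it upward contains some state twice. Let $\beta$ be the first such time and $[y_0,\dots,y_n]$ that part. Let $\alpha_j$ be the time at which the entry $y_j$ appeared, so that $\alpha_0=\alpha$ and $\alpha_n=\beta$. Put $P_j=h_{\alpha_j}(y_j)$ and, for $j<n$,
\[
\delta_j=h_{\alpha_{j+1}}(y_j)-P_j,\qquad d_j=\dist(y_j,y_{j+1}).
\]
\begin{enumerate}
\item[(a)] $P_0+\sum_{j<\nu}\delta_j\ge P_\nu+\sum_{j<\nu}d_j$ for $0\le\nu\le n$.
\item[(b)] $n\ge2$, $P_n\ge1$ and $\delta_1+\dots+\delta_{n-1}\ge2$.
\item[(c)] The sum of those $\delta_j$ with $y_j\neq s_0$ is at most $u_\beta-u_\alpha$. If the fixed entry is not the bottom of the stack, the sum of all $\delta_j$ is at most $\hat u_\beta-\hat u_\alpha$.
\end{enumerate}
In particular, the whole stack contains no repeated state as long as $u_t<2$.
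\end{lemma}

\begin{proof}
By \eqref{eq:fwd}, $P_j+\delta_j\ge d_j+P_{j+1}$. Summing gives (a).

The states $y_0,\dots,y_{n-1}$ are distinct, and $y_n=y_l$ for some $l\le n-2$. Values never decrease, so $P_n\ge P_l+\delta_l\ge d_l+P_{l+1}\ge1$. Summing the same inequalities over $l<j<n$ gives
\[
\sum_{l<j<n}\delta_j\ \ge\ \sum_{l<j<n}d_j+P_n-P_{l+1}\ \ge\ \sum_{l\le j<n}d_j\ \ge\ 2 .
\]
This proves (b).

Consider a step $t$ with $\alpha_j\le t<\alpha_{j+1}$. The entry $y_j$ survives it. The step is not a backward move from the state $y_j$, since that would require a second copy above this entry before time $\beta$. So the increase of $h(y_j)$ is counted in $u$ unless $y_j=s_0$, and it is counted in $\hat u$ if $|\sigma_t|\ge2$. The intervals $[\alpha_j,\alpha_{j+1})$ are disjoint, which proves (c).

For the last claim, fix the bottom entry. Then $y_1,\dots,y_{n-1}$ differ from $y_0=s_0$, and (b) and (c) give $u_\beta\ge2$.
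\end{proof}

Next we cut a run into phases. Let $[x_0,\dots,x_m]$ be its final stack, and let $t_i$ be the time at which the entry $x_i$ appeared. For $0\le i<m$, \emph{phase} $i$ consists of the steps $t_i\le t<t_{i+1}$. Put
\[
g_i=\sum_{j=1}^{i}\dist(x_{j-1},x_j),\qquad F_i=g_i+h_{t_i}(x_i),\qquad z_i=h_{t_i}(s_0).
\]
The solution cost is $F_m$. Let $\tau_i$, $\hat\tau_i$ and $\zeta_i$ be the increases of $u$, $\hat u$ and $h(s_0)$ during phase $i$. Then
\begin{equation}\label{eq:budget}
\sum_i\tau_i\le T,\qquad F_0+\sum_i\zeta_i=z_m\le A .
\end{equation}

\begin{df}
Phase $i$ is a \emph{lift} if, during it, the part of the stack from the entry $x_i$ upward contains some state twice. Otherwise it is \emph{plain}. Let $[y_0,\dots,y_n]$ be that part at the first repetition. The lift is \emph{subsidized} if $s_0\in\{y_0,\dots,y_{n-1}\}$, and \emph{paid} otherwise.
\end{df}

\begin{lemma}[Growth in one phase]\label{lem:phase}
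In a $\theta$-admissible run on a $\rho$-reversible problem:
\begin{enumerate}
\item[(a)] A plain phase has $F_{i+1}\le F_i+\tau_i+\zeta_i$.
\item[(b)] A paid lift has $\tau_i\ge2$ and $F_{i+1}\le A+\lambda(F_i+\tau_i-3)$.
\item[(c)] A subsidized lift has $\tau_i+\zeta_i\ge2$ and satisfies both
\[
F_{i+1}\le A+\mu(F_i+\tau_i+\zeta_i-2)\quad\text{and}\quad F_{i+1}\le A+\mu(F_i+\tau_i-z_i).
\]
\item[(d)] For $i\ge1$, a plain phase has $F_{i+1}\le F_i+\hat\tau_i$, and every lift has $\hat\tau_i\ge2$ and $F_{i+1}\le A+\lambda(F_i+\hat\tau_i-3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The last step of the phase pushes $x_{i+1}$, so \eqref{eq:fwd} gives $F_{i+1}\le g_i+h_{t_{i+1}}(x_i)$. A plain phase contains no backward move from the state $x_i$. Hence the increase of $h(x_i)$ is at most $\tau_i$ if $x_i\ne s_0$, equals $\zeta_i$ if $x_i=s_0$, and is at most $\hat\tau_i$ if $i\ge1$. This proves the claims about plain phases.

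Now consider a lift, and let $R=\dist(x_i,s_0)$. We have $R\le\rho g_i$ and $h^*(x_i)\le R+D$, so \eqref{eq:adm} gives
\begin{equation}\label{eq:cap}
F_{i+1}\le A+g_i+\theta R\le A+\mu(g_i+R)\le A+\lambda g_i .
\end{equation}
The middle inequality holds because the difference of its sides is $(\theta-1)(\rho g_i-R)/(1+\rho)\ge0$. Apply Lemma~\ref{lem:rep} to the entry $x_i$, and note that $g_i=F_i-P_0$. With $\delta=\sum_{j<n}\delta_j$, the lemma gives
\[
\delta\ge2,\qquad P_0+\delta\ge1+\sum_{j<n}d_j\ge3 .
\]
Thus $g_i\le F_i+\delta-3$. For a paid lift $\delta\le\tau_i$, and for any lift with $i\ge1$ we have $\delta\le\hat\tau_i$. Together with \eqref{eq:cap}, this proves (b) and (d).

For a subsidized lift, let $y_\nu=s_0$ with $\nu<n$. Then $\delta\le\tau_i+\zeta_i$ and $\sum_{j<\nu}d_j\ge R$, so $\sum_{j<n}d_j\ge R+1$. Therefore $P_0+\tau_i+\zeta_i\ge R+2$, that is, $g_i+R\le F_i+\tau_i+\zeta_i-2$. Moreover, $y_0,\dots,y_{\nu-1}$ differ from $s_0$ and $P_\nu\ge z_i$. Lemma~\ref{lem:rep}(a) and (c) then give $P_0+\tau_i\ge R+z_i$, that is, $g_i+R\le F_i+\tau_i-z_i$. Substituting these two estimates in \eqref{eq:cap} proves (c).
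\end{proof}

\subsection{Exponential Solution Cost: Start-Neutral Runs}

For integers $0\le L\le k$, let
\[
U(L)=\lambda^L(A+T-2L)+(A-\lambda)\frac{\lambda^L-1}{\lambda-1}.
\]

\begin{theorem}[Exact upper bound]\label{th:neutral}
On a $\rho$-reversible problem with $\theta D\ge3$, every start-neutral $\theta$-admissible run with quota $T$ has solution cost at most $U(k)$.
\end{theorem}

\begin{proof}
We have $F_1\le h_{t_1}(s_0)\le A$. Let $L$ be the number of lifts among the phases $i\ge1$. For these phases put $e_i=\hat\tau_i-2$ if the phase is a lift and $e_i=\hat\tau_i$ otherwise. By Lemma~\ref{lem:phase}(d), $e_i\ge0$. Also $\sum e_i\le T-2L$, so $L\le k$. A plain phase has $F_{i+1}\le F_i+e_i$, and a lift has $F_{i+1}\le\lambda(F_i+e_i)+A-\lambda$. Unrolling these inequalities gives
\[
F_m\le\lambda^L\Bigl(A+\sum e_i\Bigr)+(A-\lambda)\sum_{j<L}\lambda^j\le U(L).
\]
It remains to check that $U$ is increasing. For $L<k$ put $Y=A+T-2L-2\ge A$. Then
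\[
U(L+1)-U(L)=\lambda^L\bigl((\lambda-1)Y+A-\lambda-2\bigr)\ge\lambda^L\bigl(\lambda(A-1)-2\bigr)>0.\qedhere
\]
\end{proof}

\begin{theorem}[Example attaining the bound]\label{th:exact}
Let $\theta,\rho,D\ge1$ and $T\ge0$ be integers with $\theta D\ge3$. There are a $\rho$-reversible problem with optimal cost $D$ and $h_{\rm init}\le\theta h^*$, and an order of successors, for which P-SLA*T has solution cost exactly $U(k)$. The graph is a tree of maximum degree at most four. For $\rho=1$ it is a four-connected gridworld with unit costs and at most four rows.
\end{theorem}

\begin{proof}
Let $r=T-2k\in\{0,1\}$ and $C_0=A+r$. For $i\ge1$ define
\[
p_i=C_{i-1}-1,\qquad H_i=\theta(D+\rho p_i),\qquad C_i=p_i+H_i=\lambda C_{i-1}+A-\lambda .
\]
Then $C_k=U(k)$, $p_1\ge2$, $H_i\ge A+2\ge5$ and $p_{i+1}\ge p_i+4$.

\emph{The graph.} Take a path, the \emph{spine}, on the integers $-D,\dots,C_k$. Its two ends are the goals, and $s_0=0$. To each \emph{hub} $p_i$, $1\le i\le k$, attach a leaf $a_i$ and a path $p_i,b_i,b_i'$. Every edge can be traversed in both directions. The moves $j+1\to j$ with $j\ge0$ cost $\rho$, and all others cost $1$. The successors of a spine state $j$ are ordered $a_i,b_i,j+1,j-1$, omitting those that are absent. The grid embedding puts $a_i$ above the spine and $b_i,b_i'$ below it.

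\emph{The initial heuristic.} Let $h(j)=\theta(D+j)$ for $j\le0$, $h(1)=A-1$, $h(j)=C_0-j$ for $2\le j\le p_1$, and $h(C_k)=0$. For $1\le i\le k$ let
\[
h(a_i)=h(b_i)=h(p_i+1)=0,\qquad h(b_i')=H_i+2\theta,\qquad h(j)=C_i-j\quad(p_i+2\le j\le p_{i+1}).
\]
We have $h^*(j)=\min\{D+\rho j,\,C_k-j\}$ for $j\ge0$. Since $C_k\ge D$, also $h^*(j)=D+j$ for $j\le0$. For $j\ge1$ the value $h(j)$ is at most $C_k-j$. It is also at most $A$ if $j\le p_1$, and at most $H_i$ if $p_i<j\le p_{i+1}$. So $h\le\theta h^*$ on the spine. Since $C_k-p_i\ge H_i\ge D+\rho p_i$, we have $\theta h^*(p_i)=H_i$ and $\theta h^*(b_i')=H_i+2\theta$. Thus $h\le\theta h^*$ everywhere.

\emph{The run.} The agent moves from $0$ to $1$, raises $h(1)$ by $r$, and moves to $2$. At a non-hub state $j\ge2$ with $h(j-1)=h(j)+1$ and $h(j+1)=h(j)-1$, it learns nothing and moves right. So, inductively, it reaches the hub $p=p_i$ with $h(p)=1$, $h(p-1)=2$ and $u=r+2(i-1)$. Dropping the index $i$, its next nine steps are as follows.

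\begin{center}
\begin{tabular}{l|c|c|c|l}
\hline
end of the stack & $f$ & $f'$ & update & move\\
\hline
$p$ & $1$ & $2-\theta$ & none & push $a$\\
$p,a$ & $2$ & $1-\theta$ & $h(a)=2$ & push $p$, charging $2$\\
$p,a,p$ & $1$ & $2-\theta$ & none & push $b$\\
$p,a,p,b$ & $2$ & $H+\theta$ & $h(b)=H+\theta$ & pop\\
$p,a,p$ & $1$ & $H$ & $h(p)=H$ & pop\\
$p,a$ & $H+1$ & $H-\theta$ & $h(a)=H+1$ & pop\\
$p$ & $1$ & $H$ & none & push $p+1$\\
$p,p+1$ & $H-1$ & $H-\theta$ & $h(p+1)=H-1$ & pop\\
$p$ & $\le H$ & $H$ & none & push $p+1$\\
\hline
\end{tabular}
\end{center}

The charge in the second row fits because $r+2i\le T$. Each of the four pops follows an update of at least $H-1>2$. Afterwards $h(j)=C_i-j$ for $p_i\le j\le p_{i+1}$, so the agent walks on to the next hub or, after the last hub, to the goal $C_k$. The final stack is $[0,1,\dots,C_k]$.
\end{proof}

By Example~\ref{ex:p} this run is start-neutral, so $U(k)$ is the exact worst case for these parameters. For $\theta=\rho=1$ it equals
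\[
(2D+T-2k-2)\,2^k-D+2 .
\]
This is less than \eqref{eq:old} with $\Delta\varepsilon=2$, and no larger value of $\Delta\varepsilon$ works for all unit-cost problems. For $T=2$ the cost is $A+\lambda(A-1)$, which is unbounded as $\rho$ grows.

\subsection{Exponential Solution Cost: Arbitrary Runs}

In the full framework, the value of the start state acts as a second quota of size $\theta D$. The agent must walk back to $s_0$ to spend it, so the resulting lifts multiply the cost by $\mu$ rather than $\lambda$.

\begin{theorem}[General upper bound]\label{th:general}
On a $\rho$-reversible problem with $\theta D\ge3$, every $\theta$-admissible run with quota $T$ has solution cost at most
\begin{equation}\label{eq:gen}
2\theta D\,\lambda^k\sum_{j=0}^{\lceil\theta D/2\rceil}\mu^j .
\end{equation}
If $\theta=1$ and $T\ge2$, the cost is also at most
\begin{equation}\label{eq:gen1}
\tfrac14(D+5)^2\lambda^{k-1}+(2D+2)\lambda^k .
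\end{equation}
\end{theorem}

\begin{proof}
Let $L$ be the number of lifts. Put $e_i=\tau_i+\zeta_i$ for a plain phase and $e_i=\tau_i+\zeta_i-2$ for a lift. Lemma~\ref{lem:phase} and \eqref{eq:budget} give $e_i\ge0$ and $F_0+\sum e_i\le A+T-2L$. In particular $L\le L^*:=\lfloor(A+T)/2\rfloor$. For a plain phase, a paid lift and a subsidized lift, $F_{i+1}$ is at most
\[
F_i+e_i,\qquad\lambda(F_i+e_i)+A,\qquad\mu(F_i+e_i)+A,
\]
respectively. At most $k$ lifts are paid. So the multipliers of any $j$ lifts have product at most $M_j=\lambda^{\min\{j,k\}}\mu^{\max\{j-k,0\}}$. Unrolling gives
\[
F_m\le M_L(A+T-2L)+A\sum_{j<L}M_j\le A\sum_{j=0}^{L^*}M_j .
\]
The second inequality holds because $M_j$ is non-decreasing and $A+T-2L<2(L^*-L+1)\le A(L^*-L+1)$. Now \eqref{eq:gen} follows from $\sum_{j<k}\lambda^j\le\lambda^k$ and $L^*-k\le\lceil A/2\rceil$.

Let $\theta=1$ and $T\ge2$, so that $A=D$ and $\mu=1$. For subsidized lifts we now use the second bound of Lemma~\ref{lem:phase}(c), which reads $F_{i+1}\le F_i+\tau_i+(D-z_i)$. Suppose that there are $K\le k$ paid lifts, of which $K'$ come after the first subsidized lift. Unrolling as before gives
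\begin{equation}\label{eq:two}
F_m\le\lambda^K(2D+T-2K)+\lambda^{K'}\sum_{i\text{ subsidized}}(D-z_i).
\end{equation}
The first term increases with $K$ for $K\le k$, so it is at most $(2D+2)\lambda^k$. If no lift is subsidized, we are done.

Otherwise, by the end of the first subsidized lift the stack has contained a repeated state. Lemma~\ref{lem:rep} shows that $u\ge2$ at that time, so $K'\le k-1$. The subsidized lifts are together charged at most $T-2K'$, and each has $\tau_i+\zeta_i\ge2$. One that is preceded by $j$ other subsidized lifts therefore has $z_i\ge2j-(T-2K')$. Put $Y=D+T-2K'+1$. If there are $J$ subsidized lifts, then
\[
\sum_{i\text{ subsidized}}(D-z_i)\le\sum_{j<J}(Y-1-2j)=J(Y-J)\le Y^2/4 .
\]
For $K'\le k-1$ we have $Y\ge6$, and $2y^2\ge(y+2)^2$ for $y\ge6$. So $\lambda^{K'}Y^2$ is largest at $K'=k-1$, where $Y<D+5$. Substituting in \eqref{eq:two} gives \eqref{eq:gen1}.
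\end{proof}

\begin{theorem}[Worst case of the full framework]\label{th:tight}
Fix a real $\theta\ge1$ and an integer $\rho\ge1$. Let $W(D,T)$ be the supremum of the solution cost over all $\rho$-reversible problems with optimal cost $D$ (and any $\varepsilon$) and all $\theta$-admissible runs with quota $T$. For integers $D\ge3$ and reals $T\ge2$,
\[
W(D,T)=\begin{cases}
\bigl(\tfrac14D^2+O(D)\bigr)\lambda^{k-1},&\theta=1,\\[2pt]
\Theta\bigl(D\,\mu^{\theta D/2}\,\lambda^k\bigr),&\theta>1 .
\end{cases}
\]
The implied constants depend only on $\theta$ and $\rho$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:general} gives the upper bounds. For the lower bounds, let $n=\max\{0,\lfloor(A-\rho-3)/2\rfloor\}$ and $\varepsilon=1/\max\{n,1\}$. If $n\ge1$, then $(2+\varepsilon)(n-1)\le2n-1\le A-\rho-4$. So Lemma~\ref{lem:rail} in the appendix supplies a run of cost at least
\[
\lambda^{k-1}\Bigl(1+\sum_{j=0}^{n-1}2j\mu^j\Bigr).
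\]
Here $n=A/2-O(1)$. For $\theta=1$ the sum is $n(n-1)=D^2/4-O(D)$. For $\theta>1$ and $n\ge2$, its last term is $\Omega(D\mu^{A/2})$. If $n\le1$, then $D$ is bounded and the term $1$ suffices.
\end{proof}

\begin{col}\label{col:false}
There is a connected undirected graph with unit costs and $\varepsilon=1$ on which, for $\theta=1$ and $T=2$, no $\Delta$ makes \eqref{eq:old} valid for all start states and all runs.
\end{col}

\begin{proof}
For each $D\ge5$, apply Lemma~\ref{lem:rail} with $\theta=\rho=\varepsilon=k=1$ and $n=\lfloor(D-2)/3\rfloor$. The cost is at least $n(n-1)=D^2/9-O(D)$, while \eqref{eq:old} is at most $8D+6\Delta$. Form one infinite graph by joining the right goal of each instance to the left goal of the next. This changes neither $h^*$ nor the distances within an instance.
\end{proof}

\subsection{Linear Solution Cost}

In the proof of Theorem~\ref{th:exact}, a backward move raises $h(p)$ far above the value of $a$, which follows $p$ on the stack. Exponential growth requires such an update.

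\begin{df}
A backward move from $c$ at step $t$ \emph{overshoots} if $\sigma_{t+1}$ has consecutive entries $c,s$ with $h_{t+1}(c)>\dist(c,s)+h_{t+1}(s)$.
\end{df}

\begin{theorem}[Linear upper bound]\label{th:linear}
On any search problem, a $\theta$-admissible run with no overshooting move has solution cost at most $\theta D+T$.
\end{theorem}

\begin{proof}
Define the \emph{score} of an entry as its heuristic value plus the cost of the stack up to that entry. Let $\Phi_t$ be the largest score at time $t$, and put $\kappa_t=u_{t+1}-u_t+h_{t+1}(s_0)-h_t(s_0)$. We claim that $\Phi_{t+1}\le\Phi_t+\kappa_t$.

Call an entry of $\sigma_{t+1}$ \emph{ordinary} if it was present in $\sigma_t$ and step $t$ is not a backward move from its state. By \eqref{eq:quota}, the score of an ordinary entry grows by at most $\kappa_t$. By \eqref{eq:fwd}, a newly pushed entry scores no more than the ordinary entry below it. The remaining case is a surviving copy of $c$ after a backward move from $c$. Consecutive entries hold different states, so this copy is not on top of $\sigma_{t+1}$, and the entry above it is ordinary. As the move does not overshoot, the copy scores no more than that entry. This proves the claim.

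Since $\Phi_0=h_0(s_0)$, we obtain $\Phi_t\le h_t(s_0)+u_t\le\theta D+T$. The solution cost is the score of the final top entry.
\end{proof}

\begin{col}\label{col:sla}
A $\theta$-admissible run has solution cost at most $\theta D+T$ if its stack never repeats a state, if $T<2$, or if every $h_t$ is consistent. SLA*T with an admissible initial heuristic has solution cost at most $D+T$ without any pruning of cycles.
\end{col}

\begin{proof}
Overshooting requires a repeated state, which Lemma~\ref{lem:rep} excludes when $T<2$. It also violates consistency, which requires $h_t(c)\le\dist(c,s)+h_t(s)$. When SLA*T backtracks from $c$, it sets $h(c)$ to the minimum of $\dist(c,s)+h(s)$ over the successors of $c$. Every state that directly follows $c$ on the stack is one of these successors.
\end{proof}

Exponential growth in a start-neutral run also requires the agent to switch many times between spending its quota and backtracking.

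\begin{theorem}[Few alternations]\label{th:alt}
Under the hypotheses of Theorem~\ref{th:neutral}, suppose that the run can be cut into $q$ time intervals, in none of which $\hat u$ increases after a backward move. Then its solution cost is at most $U(\min\{q,k\})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rep}, each lift with $i\ge1$ increases $\hat u$ before its first repetition. It makes a backward move afterwards, because the entry $x_i$ is on top again at the last step of the phase. This backward move and the charged step of the next lift lie in different intervals. So there are $L\le\min\{q,k\}$ such lifts. The proof of Theorem~\ref{th:neutral} shows that the cost is at most $U(L)$ and that $U$ is increasing.
\end{proof}

For $q=\theta=\rho=1$ this bound is at most $3D+2T$, whatever the lookahead and the update rule.

\section{Related Work on Solution Cost}

The closest work is that of Bulitko and Bulitko (2009). The framework, the cost measure and the observation that cost can be exponential in $T$ are theirs. Theorems~\ref{th:neutral}--\ref{th:tight} replace their Theorems 5.2 and 5.3 with matching bounds, and Corollary~\ref{col:false} shows that the form of the upper bound had to change. They also state that acyclic searches have linear cost, and that piecewise backtracking searches have cost at most $3\theta D+2T$. Theorem~\ref{th:linear} extends the first of these statements to a larger class, with explicit constants.

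Shue and Zamani (1993) showed that SLA* ends with an optimal path. Bulitko and Lee (2006) obtained the bound $D+T$ for SLA*T. Following the sum of path cost and heuristic value along the stack, as we do, is the standard idea behind such bounds. Bulitko and Bulitko (2009, Section 6) describe the bound $D+T$ as valid only if repeated states are removed after every move, an operation that may take more than constant time. Corollary~\ref{col:sla} shows that SLA*T does not need it. Sigmundarson and Bj\"ornsson (2006) studied loop elimination experimentally.

Other analyses count all the moves of the agent in terms of the number of states. Koenig and Simmons (1993) give worst-case bounds of this kind, and Sturtevant and Bulitko (2016) give lower bounds on state revisits. These do not determine the cost of the final stack as a function of $T$. In offline search, inconsistent heuristics can cause exponentially many re-expansions in A* (Martelli, 1977; Felner et al., 2011). Corollary~\ref{col:sla} shows that inconsistency is needed for exponential growth in our setting too.

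\section{Future Work}

For $\theta>1$, Theorem~\ref{th:tight} leaves the leading constant open. Its lower bound uses runs designed for the purpose, and we do not know whether a natural algorithm exploits the start state in the same way. It would also be useful to have bounds in terms of the amount of inconsistency, between the linear and the exponential cases.

\section{Conclusions}

On $\rho$-reversible problems with edge costs and heuristic weights at least one, every two units of learning quota can multiply the solution cost of a $\theta$-admissible search by $1+\rho\theta$, and this rate is optimal for integer $\rho$. We found the exact worst case of start-neutral runs for integer parameters with $\theta D\ge3$. The exemption of the start state contributes a further factor, linear in $D$ for $\theta=1$ and exponential in $D$ for $\theta>1$. Both effects disappear when backward moves do not overshoot, as in SLA*T.

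\appendix

\section{Runs that Exploit the Start State}

\begin{lemma}\label{lem:rail}
Let $\theta\ge1$ be real, let $\rho\ge1$, $D\ge3$, $k\ge1$ and $n\ge0$ be integers, and let $1/\varepsilon$ be a positive integer. Suppose that $n=0$ or $(2+\varepsilon)(n-1)\le A-\rho-4$. Then there is a finite $\rho$-reversible problem with optimal cost $D$, granularity $\varepsilon$ and edge costs in $\{1,\rho\}$, on which some $\theta$-admissible run with quota $2k$ has solution cost at least
\[
\lambda^{k-1}\Bigl(1+\sum_{j=0}^{n-1}2j\mu^j\Bigr).
\]
\end{lemma}

\begin{proof}
We use hubs $p_0,\dots,p_{n+k-1}$. The hubs $p_1,\dots,p_n$ are called \emph{subsidized} and the other $k$ are called \emph{paid}. For $i\ge1$ let $Z_i=2+(2+\varepsilon)(i-1)$. The hypothesis gives
\begin{equation}\label{eq:Z}
A-\rho-2-Z_i\ge2(n-i)\qquad(1\le i\le n).
\end{equation}
Set $p_0=1$ and
\[
C_i=\lfloor A+\lambda p_i\rfloor,\qquad H_i=C_i-p_i=\lfloor\theta(D+\rho p_i)\rfloor,\qquad
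p_i=\begin{cases}\Bigl\lfloor\dfrac{C_{i-1}-Z_i}{1+\rho}\Bigr\rfloor,&1\le i\le n,\\[8pt] C_{i-1}-1,&i>n.\end{cases}
\]
The hubs strictly increase. For $i>n$ this holds because $H_{i-1}\ge4$. For $1\le i\le n$, \eqref{eq:Z} gives
\[
C_{i-1}-Z_i\ge A-1+(1+\rho)p_{i-1}-Z_i\ge(1+\rho)(p_{i-1}+1).
\]
Let $p$ and $C$ denote the last $p_i$ and the last $C_i$.

\emph{The graph.} Take the spine $-D,\dots,C$, with goals, start state and costs as in Theorem~\ref{th:exact}. Attach a leaf to each paid hub. If $n\ge1$, add a \emph{return path} $v_0=s_0,v_1,\dots,v_{\rho p_n-1}$, and join each subsidized hub $p_i$ to $v_{\rho p_i-1}$. All added edges cost $1$ in both directions. Every edge has a reverse edge of at most $\rho$ times its cost, so the problem is $\rho$-reversible.

Put $\phi(j)=\rho j$ for spine states $j\ge0$, and $\phi(v_j)=j$. Along an edge of cost $w$ between such states, $\phi$ falls by at most $w$ and rises by at most $\rho w$. Hence $\dist(s,s_0)=\phi(s)$ and $\dist(s,C)\ge C-\phi(s)/\rho$. In particular, $h^*(j)=\min\{D+\rho j,\,C-j\}$ for $j\ge0$. Since $C-p\ge D+\rho p$, we also get
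\begin{equation}\label{eq:hstar}
h^*(s)=D+\phi(s)\quad\text{whenever }\phi(s)\le\rho p .
\end{equation}
This covers $s_0$, all hubs and the return path.

\emph{The initial heuristic.} Leaves and negative spine states have value $0$, paid hubs have value $1$, and $h(s_0)=2$. A subsidized hub $p_i$ has value $Z_i+\rho p_i$. Every other spine state $j>0$ has value $C_i-j$, where $p_i$ is the last hub before $j$. Finally, $h(v_j)=Z_i+j$, where $i\ge1$ is least with $j<\rho p_i$.

By the choice of $p_i$, each hub with $i\ge1$ has value at most $C_{i-1}-p_i$. So a spine state $j>1$ whose preceding hub is $p_i$ has value at most $C_i-j\le\min\{H_i,\,C-j\}\le\theta h^*(j)$. The run below raises each hub to $H_i$, each leaf to $3$, and each $v_j$ to at most $Z_n+2+\varepsilon+j\le A+j$. By \eqref{eq:hstar} and $D\ge3$, all these values are $\theta$-admissible.

\emph{The run.} The agent moves from $0$ to $p_0=1$. At each hub $p_i$ it makes an excursion that restores the stack and raises $h(p_i)$ to $H_i=C_i-p_i$. It can then walk right to the next hub, or from the last hub to $C$, without learning.

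At a paid hub with leaf $a$, the agent pushes $a$. It raises $h(a)$ to $2$ and pushes $p_i$, for which it is charged $2$. It raises $h(p_i)$ to $H_i$ and pops. Then it raises $h(a)$ to $3$ and pops.

At a subsidized hub, write $R=\rho p_i$, $y_j=v_j$ for $j<R$, and $y_R=p_i$. We maintain the invariant that $h(y_j)=Z_i+j$ for $0\le j\le R$ on arrival. The agent pushes $y_{R-1},\dots,y_0$ without learning. It raises $h(y_0)$ by $2$, which is free because $y_0=s_0$, and pushes $y_1$. Then, for $j=1,\dots,R$ in turn, the stack ends with $y_j,y_{j-1},y_j$ and the agent takes these steps:
\begin{enumerate}
\item It raises $h(y_j)$ by $2$ if $j<R$, or to $H_i$ if $j=R$, and pops. The latter is an increase because $H_i\ge A-1+R>Z_i+R$.
\item It raises $h(y_{j-1})$ by $\varepsilon$ and pops.
\item If $j<R$, it pushes $y_{j+1}$. This satisfies \eqref{eq:fwd} because $h(y_j)=Z_i+j+2=1+h(y_{j+1})$.
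\end{enumerate}
None of these steps is charged. At the end the stack is restored and $h(v_j)=Z_{i+1}+j$ for $j<R$. Together with the initial values, this gives the invariant at the next subsidized hub. The total charge of the run is $2k$, and its final stack is $[0,1,\dots,C]$.

\emph{The cost.} Let $G_i=C_i-A$, so that $G_i\ge\lambda p_i-1$ and $G_0\ge1$. For $1\le i\le n$, the identity $\lambda=\mu(1+\rho)$ and \eqref{eq:Z} give
\[
G_i\ge\mu(C_{i-1}-Z_i-1-\rho)-1\ge\mu(G_{i-1}+A-\rho-2-Z_i)\ge\mu\bigl(G_{i-1}+2(n-i)\bigr).
\]
Hence $G_n\ge1+\sum_{j<n}2j\mu^j$. For $i>n$ we have $G_i\ge\lambda(G_{i-1}+A-1)-1\ge\lambda G_{i-1}$. So the solution cost $C$ is at least $\lambda^{k-1}G_n$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bulitko, V. K., \& Bulitko, V. (2009). On backtracking in real-time heuristic search. arXiv:0912.3228.
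\item Bulitko, V., \& Lee, G. (2006). Learning in real-time search: A unifying framework. \emph{Journal of Artificial Intelligence Research}, 25, 119--157.
\item Felner, A., Zahavi, U., Holte, R., Schaeffer, J., Sturtevant, N., \& Zhang, Z. (2011). Inconsistent heuristics in theory and practice. \emph{Artificial Intelligence}, 175, 1570--1603.
\item Koenig, S., \& Simmons, R. G. (1993). Complexity analysis of real-time reinforcement learning. In \emph{Proceedings of the National Conference on Artificial Intelligence}.
\item Korf, R. E. (1990). Real-time heuristic search. \emph{Artificial Intelligence}, 42, 189--211.
\item Martelli, A. (1977). On the complexity of admissible search algorithms. \emph{Artificial Intelligence}, 8, 1--13.
\item M\'er\H{o}, L. (1984). A heuristic search algorithm with modifiable estimate. \emph{Artificial Intelligence}, 23, 13--27.
\item Shue, L.-Y., Li, S.-T., \& Zamani, R. (2001). An intelligent heuristic algorithm for project scheduling problems. In \emph{Proceedings of the 32nd Annual Meeting of the Decision Sciences Institute}.
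\item Shue, L.-Y., \& Zamani, R. (1993). An admissible heuristic search algorithm. In \emph{Proceedings of the 7th International Symposium on Methodologies for Intelligent Systems}.
\item Sigmundarson, S., \& Bj\"ornsson, Y. (2006). Value back-propagation versus backtracking in real-time heuristic search. In \emph{AAAI Workshop on Learning for Search}.
\item Sturtevant, N. R., \& Bulitko, V. (2016). Scrubbing during learning in real-time heuristic search. \emph{Journal of Artificial Intelligence Research}, 57, 307--343.
\end{list}

\end{document}
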